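# Approaching the Minimax Risk Ratio in Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gross-exposure constrained portfolio optimization for $d$ assets when an adversary replaces a fraction $\varepsilon<1/2$ of $T$ return vectors. Each clean vector is an arbitrary nonzero multiple of a centered Gaussian vector with an unknown, unstructured covariance matrix. This covers centered elliptical returns without moment conditions. Let $\rho(\varepsilon)$ be the smallest ratio to the oracle risk that unlimited data and computation can guarantee in this model. We show that $\rho(\varepsilon)-1$ is of order $\tan^2(\pi\varepsilon)$. Our main result is that, for fixed $\varepsilon$ and $\eta>0$, semidefinite programs of polynomial size attain the ratio $\rho(\varepsilon)+\eta$, up to an additive remainder. The degree of the polynomial depends on $\varepsilon$ and $\eta$ and is not explicit. For bounded exposure and bounded single-asset risks, the remainder vanishes if $\log d=o(T)$ under independence, and if $\log^3d=o(T)$ under summable $\phi$-mixing. If a constant ratio suffices and $\varepsilon<1/6$, the remainder is $T^{-1/4}$ up to logarithms. No efficient statistical query algorithm improves this exponent.

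## 1 Introduction

A minimum variance portfolio [1] is useful because its risk can be far below that of any single asset. Under a gross-exposure constraint it can be learned with many more assets than observations, since its excess risk is controlled by the largest entrywise error of the covariance estimate [2]. Qiu, Han, Liu and Caffo [3] made this approach robust. Their estimator, QNE, builds each entry from the scale statistic $Q_n$ [4], which needs no moments and has breakdown point 50%.

Robust entries, however, do not give a robust portfolio. A fraction $\varepsilon$ of outliers moves pairwise estimates by order $\varepsilon$ times the single-asset risk (see also [5]). This error can exceed the optimal risk by any factor. Section 5 shows that the risk ratio of QNE is unbounded for every $\varepsilon>0$. We therefore ask for the best ratio to the oracle risk that survives contamination, and whether it can be reached efficiently when $d\gg T$.

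The first question belongs to the minimax bias theory begun by Huber [6]. Minimum distance and projection estimators come within a factor of about two of the lower bounds on bias [7, 8, 9], and matrix depth attains optimal rates [10]. No polynomial time implementation of these estimators is known in high dimensions.

Efficient robust estimators were introduced in [11, 12], and sum-of-squares versions in [13, 14]. [15] estimated a Gaussian covariance within a constant factor under heavy contamination, and [16] treated elliptical laws of large effective rank for small $\varepsilon$. These methods need $T\gg d$, as does recent work on regression with unknown covariance [17]. For $T\ll d$, [18, 19, 20] assume a sparse parameter. The regression bounds of [20] also require small $\varepsilon$ and depend on the condition number. All these efficient methods lose at least a constant factor against the minimax bias. Efficient learning at the information-theoretic limit has been studied for Boolean concepts in [21].

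This paper makes three contributions, for centered elliptical returns and a fixed, known $\varepsilon<1/2$. First, for every fixed $\eta>0$, semidefinite programs of polynomial size give a portfolio that satisfies, with high probability,
$$\text{risk}\le(\rho(\varepsilon)+\eta)\cdot\text{oracle risk}+Cc^2\sigma^2\{\log(dT)/T\}^{a}.$$
Here $\rho(\varepsilon)$ is the exact minimax ratio of the model in Condition 1, $c$ is the exposure bound, and $\sigma^2$ is the largest single-asset risk. The constants $C,a>0$ and the degree of the polynomial depend on $(\varepsilon,\eta)$ and are not explicit. The display is for independent days; summable $\phi$-mixing changes $\log$ to $\log^3$. No sparsity, eigenvalue or moment condition is used. Secondly, we determine $\rho(\varepsilon)-1$ up to an absolute constant. Thirdly, for a constant ratio and $\varepsilon<1/6$, we obtain $a=1/4$ up to logarithms, with a matching statistical query lower bound.

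Several ingredients are borrowed. Searching for clean data by a moment relaxation is from [13, 14], entrywise control of moment tensors from [19], and anti-concentration polynomials from [22, 23]. Using only the directions of the observations follows Tyler [24].

The new step is Proposition 4.4. Sum-of-squares analyses usually rewrite an identifiability proof in low degree, and we know neither a formula for $\rho(\varepsilon)$ nor such a proof. Instead we show that a gap persisting at every degree would produce an actual finite market that contradicts the definition of $\rho(\varepsilon)$. The argument resembles convergence proofs for moment hierarchies [25], but it is uniform in $d$ and $T$. Attaining an optimal constant without knowing it has a precedent in constraint satisfaction [26].

## 2 Background

### 2.1 Notation

We write $\operatorname{avg}_t$ for $T^{-1}\sum_{t=1}^T$ and $Z$ for a standard normal variable. Throughout, $\varepsilon\in(0,1/2)$ is fixed. Constants $C$ depend only on $\varepsilon$ unless stated otherwise.

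### 2.2 Gross-exposure Constraint and Minimax Ratio

For $c\ge1$ and a positive semidefinite matrix $\Sigma$, let
$$W_c=\{w\in\mathbb R^d:\mathbf 1^{\mathsf T}w=1,\ \|w\|_1\le c\},\qquad R(w;\Sigma)=w^{\mathsf T}\Sigma w,\qquad R^*(\Sigma)=\min_{w\in W_c}R(w;\Sigma).$$
For elliptical returns with scatter $\Sigma$, the risk $R$ is proportional to the quantile-based risk of [3], and to the variance when it exists.

**Definition 2.1.** A matrix $\Sigma$ is *compatible* with a law $Q$ on $\mathbb R^d$ if $X\sim Q$ and $G\sim N(0,\Sigma)$ can be coupled so that, with probability at least $1-\varepsilon$, $X=\xi G$ for some real $\xi\ne0$. The *minimax ratio* $\rho(\varepsilon)$ is the least $\rho\ge1$ with the following property: for every $d$, $c$ and $Q$, some $w\in W_c$ satisfies
$$R(w;\Sigma)\le\rho R^*(\Sigma)\quad\text{for all }\Sigma\text{ compatible with }Q.$$

The infimum is attained because $W_c$ is compact. It is finite by Theorem 4.6.

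### 2.3 Pseudo-expectations

Consider a system of polynomial constraints $f_i=0$ and $h_j\ge0$. A *term* is either a polynomial multiple of some $f_i$, or a square times a possibly empty product of the $h_j$. A *pseudo-expectation of degree $D$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ that has $\widetilde{\mathbb E}1=1$ and is nonnegative on all terms of degree at most $D$. For fixed $D$, these conditions form a semidefinite program of polynomial size.

We write $f\preccurlyeq g$ if $g-f$ is a sum of terms of bounded degree. The bound may depend on $\varepsilon$ and on the form of the displayed expression, but never on $d$, $T$, $c$, the data or the tuning parameters. We use these standard facts.

* Such inequalities can be added, and multiplied by any $h\succcurlyeq0$.
* Nonnegative univariate polynomials are sums of squares. Any $f$ with $f^2=f$ modulo the equalities satisfies $0\preccurlyeq f\preccurlyeq1$.
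* Pseudo-expectations obey the Cauchy–Schwarz inequality.
* Evaluation at a real solution is a pseudo-expectation of every degree.
* The tensor product of degree-$D$ pseudo-expectations on disjoint sets of variables is a degree-$D$ pseudo-expectation for the joint system. This holds because Kronecker products preserve positive semidefiniteness.

## 3 Method

Let $m$ be the least integer such that
$$\kappa:=\Big\{\sum_{j=0}^m\binom{2j}{j}4^{-j}\Big\}^{-1}<1-2\varepsilon .$$
It exists because the series diverges, and $m=1$ when $\varepsilon<1/6$. Put $\theta=(1-2\varepsilon-\kappa)/12$. Choose $\tau\in(0,1)$ with $\mathbb P(|Z|\notin[\tau,1/\tau])\le\theta/2$, and put $B=\tau^{-8}$. The tuning parameters are a moment order $q\ge4m$, a degree $D$, and tolerances $\gamma,\eta_0\in(0,1)$.

**Step 1: a reference asset.** Given returns $X_1,\dots,X_T$, find an asset $j$ such that, for every $k$, the inequality $|X_{tk}|\le\tau^{-2}|X_{tj}|$ holds on more than half of the days. Relabel it as asset 1. Set $y_t=X_t/X_{t1}$, with $y_t=0$ if $X_{t1}=0$.

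**Step 2: explanations of the data.** We look for vectors $z_t$ that have Gaussian moments and are nearly proportional to $y_t$ on most days. The variables are $z_t\in\mathbb R^d$, scalars $a_t,b_t$, and $F\in\mathbb R^{d\times d}$, with all coordinates restricted to $[-T,T]$. Abbreviate
$$S=FF^{\mathsf T},\qquad g_t=z_{t1},\qquad e_t=z_t-g_ty_t .$$
Let $\mu_{j_1\dots j_k}(S)$ denote the mixed moments of $N(0,S)$, which are polynomials in $S$. The system $\mathcal A$ imposes, for all indices,
$$a_t^2=a_t,\quad b_t^2=b_t=a_tb_t,\quad \operatorname{avg}_ta_t\ge1-\varepsilon-\gamma,\quad\operatorname{avg}_tb_t\ge1-\varepsilon-3\theta,\tag{3.1}$$
$$b_t(g_t^2-\tau^2)\ge0,\quad b_t(\tau^{-2}-g_t^2)\ge0,\quad S_{11}=1,\quad S_{jj}\le B,\tag{3.2}$$
$$\operatorname{avg}_ta_te_{tj}^2\le\gamma,\tag{3.3}$$
$$\big|\operatorname{avg}_tz_{tj_1}\cdots z_{tj_k}-\mu_{j_1\dots j_k}(S)\big|\le\gamma^{q/2},\qquad1\le k\le q.\tag{3.4}$$
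Thus $a_t$ marks the days treated as clean, and $b_t$ marks those among them on which $g_t$ is moderate.

**Step 3: a pilot portfolio.** Take any pseudo-expectation of degree $D$ for $\mathcal A$. Put $M=\widetilde{\mathbb E}S$, and let $\widetilde w$ minimize $R(w;M)$ over $W_c$. With $K$ from Lemma 4.2, set
$$r=K\{R(\widetilde w;M)/c^2+\gamma\}+\sqrt\gamma .$$

**Step 4: the final portfolio.** Let $V=W_c/c$. It is the convex hull of the $d^2$ vectors $v_l$ obtained by adding weight $(c+1)/(2c)$ to one asset and subtracting $(c-1)/(2c)$ from one asset. Each has $\|v_l\|_1\le1$. A *variable point* of $V$ is $u=\sum_l\pi_lv_l$, with new variables $\pi_l\ge0$ that sum to one. The system $\mathcal B$ consists of $\mathcal A$, a variable point $u$, and the constraint $u^{\mathsf T}Su\le r$. We output $\widehat w=c\widehat v$, where
$$\widehat v\in\operatorname*{argmin}_{v\in V}\ \max_{\widetilde{\mathbb E}}\ \frac{\widetilde{\mathbb E}[v^{\mathsf T}Sv]}{\widetilde{\mathbb E}[u^{\mathsf T}Su]+\eta_0r}.\tag{3.5}$$
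The maximum is over pseudo-expectations of degree $D$ for $\mathcal B$. If any step is infeasible, the output is arbitrary.

**Remark 3.1.** The objective in (3.5) is convex in $v$. After normalizing the denominator, one semidefinite program of size $(dT)^{O(qD)}$ gives its value and a subgradient. We follow the usual convention of treating such programs as exactly solvable in polynomial time.

**Remark 3.2.** The upper bounds below use only that $V$ is the convex hull of listed points of the unit $\ell_1$ ball. They therefore also cover $\ell_1$-constrained regression with a jointly elliptical response and design, where $w=(1,-\beta)$.

## 4 Theoretical Properties

Proofs not given here are in Appendix A.

**Condition 1.** Each of $G_1,\dots,G_T$ has law $N(0,\Sigma)$, where $\sigma^2:=\max_j\Sigma_{jj}>0$. On all but at most $\varepsilon T+T^{2/3}$ days, $X_t=\xi_tG_t$ with $\xi_t\ne0$. The multipliers, the exceptional days and their values may depend arbitrarily on the whole sequence.

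The allowance $T^{2/3}$ accommodates days that are contaminated independently with probability $\varepsilon$. Any centered elliptical vector without an atom at zero has the form $\xi G$. The multipliers may also follow any volatility process, stationary or not.

**Condition 2.** One of the following holds.

1. The $G_t$ are independent. We then put $\lambda=\log(dT)/T$.
2. The vector process $\{G_t\}$ is stationary and $\Phi:=1+\sum_{n\ge1}\phi(n)<\infty$. We then put $\lambda=\Phi^2\log^3(dT)/T$.

Here $\phi(n)$ is the supremum of $|\mathbb P(E'\mid E)-\mathbb P(E')|$ over non-null events $E$ determined by $\{G_t\}_{t\le0}$ and events $E'$ determined by $\{G_t\}_{t\ge n}$.

The first lemma says that the truth is one of the explanations.

**Lemma 4.1.** *There are $C_0,\lambda_0>0$, depending only on $(\varepsilon,q)$, with the following property. Assume Conditions 1 and 2, let $\lambda\le\lambda_0$, and set*
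$$\gamma=C_0\lambda^{1/q}\log(1/\lambda).\tag{4.1}$$
*With probability at least $1-1/T$, Step 1 succeeds, $\Sigma_{11}>0$, and $\mathcal A$ has a real solution with $S=\Sigma/\Sigma_{11}$.*

Our risk bounds are homogeneous in $\Sigma$, so on this event we normalize $\Sigma_{11}=1\le\sigma^2$. The second lemma says that any two explanations agree on all risks, up to a constant factor and an additive $\gamma$.

**Lemma 4.2.** *There are $K\ge1$ and $D_0$, depending only on $\varepsilon$, such that the following hold for all data.*

*(a) Take two copies of $\mathcal A$, with matrices $S$ and $S'$, possibly together with further constraints. Let $v$ be a fixed vector with $\|v\|_1\le1$ or a variable point of $V$. If $v^{\mathsf T}S'v+\gamma\preccurlyeq x$ for a number $x\ge\gamma$, then $v^{\mathsf T}Sv\preccurlyeq Kx$.*

*(b) Suppose $\mathcal A$ has a real solution with $S=\Sigma$, and let $M=\widetilde{\mathbb E}S$ for a pseudo-expectation of degree at least $D_0$. For every fixed $v$ with $\|v\|_1\le1$,*
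$$v^{\mathsf T}Sv\preccurlyeq K(v^{\mathsf T}\Sigma v+\gamma),\qquad v^{\mathsf T}Mv\le K(v^{\mathsf T}\Sigma v+\gamma),\qquad v^{\mathsf T}\Sigma v\le K(v^{\mathsf T}Mv+\gamma).$$

Part (b) gives $R(\widetilde w;\Sigma)\le K^2R^*(\Sigma)+(K^2+K)c^2\gamma$. This proves a bound for the pilot portfolio.

**Theorem 4.3.** *Assume Conditions 1 and 2. Take $q=4m$, $D=D_0$ and $\gamma$ as in (4.1). If $\lambda\le\lambda_0$, then with probability at least $1-1/T$,*
$$R(\widetilde w;\Sigma)\le K^2R^*(\Sigma)+Cc^2\sigma^2\lambda^{1/(4m)}\log(1/\lambda).$$
*For $\varepsilon<1/6$ the exponent is $1/4$.*

To replace $K^2$ by the minimax ratio, we show that pseudo-expectations of high degree obey almost the same bound as actual markets.

**Proposition 4.4.** *For every $\eta_0>0$ there are $q\ge\max(4m,D_0)$ and $\gamma_0>0$, depending only on $(\varepsilon,\eta_0)$, with the following property. Let $d$, $T$, $c$ and the data be arbitrary. Suppose that $\gamma\le\gamma_0$, $r\ge\sqrt\gamma$, and $\mathcal B$ has a real solution. Then every pseudo-expectation of degree $q$ for $\mathcal B$ satisfies*
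$$\min_{v\in V}\widetilde{\mathbb E}[v^{\mathsf T}Sv]\le\rho(\varepsilon)\,\widetilde{\mathbb E}[u^{\mathsf T}Su]+\eta_0r.\tag{4.2}$$

This leads to the main result.

**Theorem 4.5.** *Fix $\varepsilon\in(0,1/2)$ and $\eta\in(0,1)$. There are $q$, $\eta_0$, $\lambda_1$ and $C_1$, depending only on $(\varepsilon,\eta)$, with the following property. Assume Conditions 1 and 2 with $\lambda\le\lambda_1$. Take $D=q$ and $\gamma$ as in (4.1). Then, with probability at least $1-1/T$,*
$$R(\widehat w;\Sigma)\le\{\rho(\varepsilon)+\eta\}R^*(\Sigma)+C_1c^2\sigma^2\lambda^{1/(3q)}.$$

*Proof.* Write $\rho=\rho(\varepsilon)$. Choose $\eta_0\le\eta/(\rho K^2)$, for instance by using the explicit upper bound in Theorem 4.6. Take $q$ and $\gamma_0$ from Proposition 4.4, and choose $\lambda_1\le\lambda_0$ so that $\gamma\le\gamma_0$.

Work on the event of Lemma 4.1, and let $w^*$ be an oracle portfolio. Lemma 4.2(b) gives
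$$R^*(\Sigma)\le c^2r\le K^2R^*(\Sigma)+3K^2c^2\sqrt\gamma .$$
Hence $\mathcal B$ has a real solution with $S=\Sigma$ and $u=w^*/c$.

The function
$$\widetilde{\mathbb E}[v^{\mathsf T}Sv]-\rho\,\{\widetilde{\mathbb E}[u^{\mathsf T}Su]+\eta_0r\}$$
is convex in $v$ and affine in $\widetilde{\mathbb E}$. By (4.2) and the minimax theorem, a single $v\in V$ makes it nonpositive for all $\widetilde{\mathbb E}$. The value of (3.5) is therefore at most $\rho$. Evaluating at the real solution,
$$R(\widehat w;\Sigma)\le\rho\{R^*(\Sigma)+\eta_0c^2r\}\le(\rho+\eta)R^*(\Sigma)+3c^2\sqrt\gamma .$$
Now substitute (4.1). ∎

Theorem 4.5 has three consequences.

1. For bounded $c\sigma$, the remainder vanishes whenever $\lambda\to0$. With independent days this is the growth condition $\log d=o(T)$ of [3].
2. The loss that persists as $\lambda\to0$ is proportional to the oracle risk. If diversification sends the oracle risk to zero, the risk of $\widehat w$ also tends to zero, for every $\varepsilon<1/2$.
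3. Unlimited data and computation would improve the worst-case ratio by at most $\eta$, as the next theorem shows.

**Theorem 4.6.** *(a) For every $\rho'\in[1,\rho(\varepsilon))$ there are $d$, $c$, $\delta>0$ and a finite set of matrices with the following property. For all large $T$ and every estimator $w\in W_c$, there are a matrix $\Sigma$ in the set and data satisfying Condition 1, with independent $G_t$, for which*
$$\mathbb P\{R(w;\Sigma)>\rho'R^*(\Sigma)+\delta\}\ge\delta .$$

*(b) For an absolute constant $C_2$,*
$$1+\tan^2(\pi\varepsilon)\le\rho(\varepsilon)\le\min\big\{(1+2\tan^2(\pi\varepsilon))^2,\ 1+C_2\tan^2(\pi\varepsilon)\big\}.$$

Finally we consider the remainder. A *statistical query algorithm with sample parameter $T$* [27] accesses a law $Q$ by submitting functions $h$ with values in $[0,1]$. It receives $p=\mathbb E_Qh$ up to an adversarial error of at most $\max\{1/T,\sqrt{p(1-p)/T}\}$.

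**Theorem 4.7.** *Fix $\varepsilon\in(0,1/2)$, $K_1\ge1$ and $\delta\in(0,1/4)$. Let $T$ be large, $d\ge T$ and $c\ge1$. Consider a statistical query algorithm with sample parameter $T$ that makes at most $2^{T^{\delta/4}}$ queries and outputs $w\in W_c$. There are a law $Q=(1-\varepsilon)N(0,\Sigma)+\varepsilon Q'$ with $\sigma^2\le2$, and valid answers to the queries, such that with probability at least $1/2$,*
$$R(w;\Sigma)>K_1R^*(\Sigma)+T^{-1/4-\delta}.$$

Within this class of algorithms, no constant ratio can be combined efficiently with the remainder $T^{-1/2}$ that [3] obtains for clean data.

## 5 Comparison with QNE

For a random variable $U$ with independent copy $U'$, let $s(U)$ be the $1/4$ quantile of $(U-U')^2$. The population QNE matrix has entries $\{s(X_j+X_k)-s(X_j-X_k)\}/4$.

Take independent assets with $X_j\sim N(0,1)$ for $j<d$ and $X_d\sim N(0,\vartheta)$. With probability $\varepsilon$, add one common independent Gaussian shock to the first $d-1$ assets, and let its variance tend to infinity. Define $k_\varepsilon$ by $(1-\varepsilon)^2\,\mathbb P(2Z^2\le k_\varepsilon)=1/4$, so that $k_\varepsilon>k_0$. In the limit, $s$ equals $k_\varepsilon$ times the clean variance for combinations exposed to the shock, and $k_0$ times it for the others.

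Put $h=(k_\varepsilon-k_0)/2$ and $\vartheta=h/k_0$. The QNE objective becomes
$$h(1-w_d)^2+hw_d^2+(k_\varepsilon-h)\sum_{j<d}w_j^2 .$$
Its minimizer has $w_d>1/2$, and hence true risk at least $\vartheta/4$. The oracle risk is at most $1/(d-1)$. Thus the QNE risk stays bounded away from zero as $d\to\infty$, even with unlimited data. In the same market, the risk in Theorem 4.5 tends to zero when $c$ is fixed, $d\to\infty$ and $\log d=o(T)$.

## 6 Discussion

For centered elliptical returns, the minimax loss from contamination can be approached in polynomial time with far fewer observations than assets. The exposure constraint lets entrywise moment conditions control every portfolio. Convexity then reduces the comparison with the oracle to finitely many portfolios, on which the relaxation behaves like a probability distribution.

The result concerns what is possible in polynomial time, and the programs are too large for practical use. The proof of Proposition 4.4 gives no explicit bound on $q$. The location is assumed known, and the tuning uses $\varepsilon$ and an upper bound on $\Phi$. Our mixing condition concerns the vector process, whereas [3] needs only single assets and pairwise sums and differences. Theorem 4.7 applies to a restricted class of algorithms and is only evidence of general hardness. A closed form for $\rho(\varepsilon)$ remains open.

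## A Proofs

### A.1 Proof of Lemma 4.1

Constants here may also depend on $q$. Put $\Phi=1$ in the independent case. If $|f|\le1$, the Doob martingale of $\sum_tf(G_t)$ has increments at most $4\Phi$. Azuma's inequality gives
$$\mathbb P\{|\operatorname{avg}_tf(G_t)-\mathbb Ef(G_1)|>x\}\le2\exp\{-Tx^2/(32\Phi^2)\}.\tag{A.1}$$
Let $\bar G_t$ be $G_t$ with each coordinate clipped at $\pm2\sigma\sqrt{\log(1/\lambda)}$. By Cauchy–Schwarz, clipping changes a moment of order $k\le q$ by at most $C\sigma^k\lambda$. Similarly, $\mathbb E(\bar G_{tj}-G_{tj})^2\le C\sigma^2\lambda$.

For small $\lambda$, with probability at least $1-1/T$, the following hold for all indices.

1. Each empirical moment of $\bar G$ of order $k\le q$ is within $C\sigma^k\sqrt\lambda\log^{q/2}(1/\lambda)$ of the corresponding moment of $N(0,\Sigma)$.
2. Coordinate $j$ is clipped on at most a fraction $C\sqrt\lambda$ of the days.
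3. If $\Sigma_{jj}>0$, then $|G_{tj}|/\Sigma_{jj}^{1/2}\notin[\tau,1/\tau]$ on at most a fraction $\theta$ of the days.
4. $\operatorname{avg}_t(\bar G_{tj}-G_{tj})^2\le C\sigma^2\sqrt\lambda$.

Items 1–3 follow from (A.1) and a union bound. Under independence, item 4 is Bernstein's inequality for subexponential variables. Under mixing, all $G_{tj}^2$ are at most $6\sigma^2\log(dT)$ outside an event of probability $2(dT)^{-2}$. Applying (A.1) after truncation at that level gives item 4.

For any two assets, the clean days on which neither is exceptional in item 3 form a fraction at least $1-\varepsilon-3\theta>1/2$. So an asset $k$ with $\Sigma_{kk}=\sigma^2$ qualifies in Step 1. If $j$ qualifies, then one of these days has $|G_{tk}|\le\tau^{-2}|G_{tj}|$. Hence $\tau\sigma\le\tau^{-3}\Sigma_{jj}^{1/2}$. After relabeling and rescaling, $\Sigma_{11}=1$ and $\sigma^2\le B$.

Set $F=\Sigma^{1/2}$ and $z_t=\bar G_t$. Let $a_t$ indicate the clean days on which $G_{t1}$ is nonzero and unclipped. Let $b_t=a_t\mathbf 1\{|G_{t1}|\in[\tau,1/\tau]\}$. When $a_t=1$ we have $e_t=\bar G_t-G_t$. Since $T^{-1/3}\le\lambda^{1/3}$, items 1–4 give all the constraints for large $C_0$ and small $\lambda_0$. ∎

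### A.2 Proof of Lemma 4.2

We begin with a contraction rule. Suppose every entry of a tensor $E$ satisfies $\pm E_{j_1\dots j_k}\preccurlyeq\delta$. Let each $v^i$ be a fixed vector in the unit $\ell_1$ ball or a variable point of $V$. Then
$$\pm\langle E,v^1\otimes\dots\otimes v^k\rangle\preccurlyeq\delta .\tag{A.2}$$
For fixed vectors this is a nonnegative combination of the entrywise bounds. For variable points, multiply the bounds at the vertices by products of the $\pi_l$ and sum. The rule applies to the moment errors in (3.4). Since $\pm2xy\preccurlyeq x^2+y^2$, it also applies to $S$ with $\delta=B$, and to $\operatorname{avg}_ta_te_te_t^{\mathsf T}$ with $\delta=\gamma$.

Write $s=v^{\mathsf T}Sv$, $\zeta_t=v^{\mathsf T}z_t$ and $\delta_t=v^{\mathsf T}e_t$, with primes for the second copy. Note that $s$ is a sum of squares. Put $o_t=b_tb_t'$. Since $(1-b_t)(1-b_t')\succcurlyeq0$,
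$$\operatorname{avg}_to_t\succcurlyeq1-2\varepsilon-6\theta=\kappa+6\theta .$$
The copies share the data $y_t$, so we have the identity
$$g_t'\zeta_t-g_t\zeta_t'=g_t'\delta_t-g_t\delta_t'.\tag{A.3}$$
Together with (3.2), it gives
$$\tau^2o_t\zeta_t^2\preccurlyeq o_t(g_t'\zeta_t)^2\preccurlyeq3\tau^{-2}\big(\zeta_t'^2+a_t\delta_t^2+a_t'\delta_t'^2\big).$$
By (A.2), it follows that $\operatorname{avg}_to_t\zeta_t^2\preccurlyeq C(s'+\gamma)$.

Let $H_j$ be the orthonormal Hermite polynomials, and put $p(x)=\kappa\sum_{j\le2m}H_j(0)H_j(x)$. This polynomial is even. Since $H_{2j}(0)^2=\binom{2j}{j}4^{-j}$, we have $p(0)=1$ and $\mathbb Ep(Z)^2=\kappa$.

For large $C$, the polynomial $(1+\theta)p(x)^2+Cx^2-1$ is nonnegative. As a polynomial of degree $2m$ in $y=x^2\ge0$, it therefore equals $f_0(y)+yf_1(y)$. Here $f_0$ and $f_1$ are sums of squares of degrees at most $2m$ and $2m-2$. Define the polynomial $P(s,\zeta)=s^mp(\zeta/\sqrt s)$. Substituting $y=\zeta_t^2/s$ and multiplying by $s^{2m}$ gives
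$$s^{2m}\preccurlyeq(1+\theta)P(s,\zeta_t)^2+Cs^{2m-1}\zeta_t^2 .\tag{A.4}$$
By (3.4), (A.2) and $s\preccurlyeq B$,
$$\operatorname{avg}_tP(s,\zeta_t)^2\preccurlyeq\kappa s^{2m}+C\gamma^{2m}.$$
Only moments of order at most $4m$ enter, so neither $C$ nor the degree depends on $q$. Multiply (A.4) by $o_t$ and average to obtain
$$5\theta s^{2m}\preccurlyeq Cs^{2m-1}(s'+\gamma)+C\gamma^{2m}.\tag{A.5}$$

For (a), put $f(y)=5\theta y^{2m}-Cy^{2m-1}-C$. Then (A.5) gives $f(s/x)\preccurlyeq0$. Choose $K$ so that $f(y)-y+K\ge0$ on $\mathbb R$. It follows that $s/x-K\preccurlyeq f(s/x)\preccurlyeq0$.

For the first two bounds in (b), substitute the real solution for the primed copy. For the last, substitute it for the unprimed copy in (A.5) and apply $\widetilde{\mathbb E}$. If $s\ge\gamma$, divide by $s^{2m-1}$ and enlarge $K$ if necessary. If $s<\gamma$, the bound is immediate. ∎

### A.3 Proof of Proposition 4.4

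We use Nussbaum's theorem [28] in the following form. Let $\Lambda$ be a linear functional on $\mathbb R[x_1,\dots,x_k]$ that is nonnegative on squares and has $\Lambda(1)=1$. If $\sum_{l\ge1}\Lambda(x_j^{2l})^{-1/(2l)}=\infty$ for each $j$, then $\Lambda$ is integration against a probability measure.

Put $L=4K^3$ and fix $N$ so large that
$$\Delta_N:=4L\Big\{\frac1N+\sqrt{\frac{2\log(N+1)}N}\Big\}<\eta_0 .$$
Suppose the proposition is false. Then there is a sequence of instances, indexed by $n$, that violate (4.2) and have $q\to\infty$ and $\gamma\to0$. Their dimensions, sample sizes and data are arbitrary. Any fixed relation $\preccurlyeq$ is respected by their pseudo-expectations once $n$ is large.

**Step 1: finitely many portfolios.** In each instance, let $M=\widetilde{\mathbb E}S$, and let the real vector $u^0$ minimize $v^{\mathsf T}Mv$ over $V$. Take $N$ copies of $\mathcal B$, marked by superscripts $1,\dots,N$, with the product functional $\widetilde{\mathbb E}^{\otimes N}$. For $1\le i\le N$ and $0\le j,k\le N$, define
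$$A^i_{jk}=(u^j)^{\mathsf T}S^iu^k/r,\qquad\zeta^i_{tj}=(u^j)^{\mathsf T}z_t^i/\sqrt r .$$
Thus $A^i$ is the scaled covariance matrix that copy $i$ assigns to the $N+1$ portfolios.

We claim that
$$\pm A^i_{jk}\preccurlyeq L.\tag{A.6}$$
Since $A^i$ is a Gram matrix, it suffices to bound its diagonal. For $j\ge1$, copy $j$ gives $(u^j)^{\mathsf T}S^ju^j+\gamma\preccurlyeq2r$. Hence $A^i_{jj}\preccurlyeq2K$ by Lemma 4.2(a). For $j=0$, let $(\Sigma,u^*)$ come from the real solution. Lemma 4.2(b) gives, in turn,
$$(u^0)^{\mathsf T}Mu^0\le(u^*)^{\mathsf T}Mu^*\le2Kr,\qquad(u^0)^{\mathsf T}\Sigma u^0\le3K^2r,\qquad A^i_{00}\preccurlyeq4K^3 .$$

**Step 2: a limiting probability law.** For a polynomial $f$ in the variables $(A^i,\zeta^i,g^i,a^i)_{i\le N}$, set
$$\Lambda_n(f)=\widetilde{\mathbb E}^{\otimes N}\Big[\operatorname{avg}_tf\big((A^i,\zeta_t^i,g_t^i,a_t^i)_{i\le N}\big)\Big].$$
The number of these variables does not depend on $n$. For fixed $f$ and large $n$, the value $\Lambda_n(f)$ is defined and $\Lambda_n(f^2)\ge0$.

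Let $\nu$ be a monomial of fixed degree $k$, and let $\mu_\nu$ be its Gaussian moment polynomial. By (3.4) and (A.2),
$$\pm\{\operatorname{avg}_t\nu(\zeta_t^i)-\mu_\nu(A^i)\}\preccurlyeq\gamma^{q/2}r^{-k/2}.\tag{A.7}$$
The right side tends to zero because $r\ge\sqrt\gamma$.

Combine (A.6), (A.7), $S^i_{11}=1$, (3.4) and $(a_t^i)^2=a_t^i$. Every coordinate $x$ then satisfies
$$\limsup_n\Lambda_n(x^{2l})\le L^{2l}(2l-1)!!.$$
Repeated use of Cauchy–Schwarz bounds $\Lambda_n$ on each monomial. Along a diagonal subsequence, $\Lambda_n$ converges on all polynomials, and the limit meets the hypotheses of Nussbaum's theorem. It is therefore the expectation $\mathbb E$ for actual random variables $(A^i,\zeta^i,g^i,a^i)_{i\le N}$. Write $A=(A^1,\dots,A^N)$.

**Step 3: the limit is a contaminated market.** We verify three properties.

*(i) Given $A$, the vector $\zeta^i$ has law $N(0,A^i)$. Also $g^i\ne0$ almost surely.*

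By (A.6), $\mathbb E(A^i_{jk})^{2l}\le L^{2l}$ for all $l$. So $|A^i_{jk}|\le L$ almost surely. Every polynomial $h(A)$ is a difference of two squares. Multiplying (A.7) by these squares and passing to the limit gives
$$\mathbb E[h(A)\nu(\zeta^i)]=\mathbb E[h(A)\mu_\nu(A^i)].$$
Polynomials are dense in the continuous functions on a compact box. Hence $\mathbb E[\nu(\zeta^i)\mid A]=\mu_\nu(A^i)$ for all $\nu$, almost surely. In particular, $A^i$ is positive semidefinite. Gaussian laws are determined by their moments, which proves the first claim. In the same way, $g^i\sim N(0,1)$.

*(ii) $a^i\in\{0,1\}$ and $\mathbb P(a^i=1\mid A)\ge1-\varepsilon$ almost surely.*

Constraint (3.1) gives $\mathbb E\{(a^i)^2-a^i\}^2=0$. It also gives $\mathbb E[h(A)^2(a^i-1+\varepsilon)]\ge0$ for every polynomial $h$. The claim follows by density.

*(iii) If $a^i=a^k=1$, then $\zeta^i/g^i=\zeta^k/g^k$ almost surely.*

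Fix $j$ and put $\omega=a^ia^k(g^k\zeta^i_j-g^i\zeta^k_j)$. Before the limit, (A.3) shows that
$$\omega_t=a_t^ia_t^k(g_t^k\delta_t^i-g_t^i\delta_t^k),\qquad\text{where }\delta^i_t=(u^j)^{\mathsf T}e_t^i/\sqrt r .$$
By (A.2), $\operatorname{avg}_t(a_t^i\delta_t^i)^2\preccurlyeq\gamma/r\le\sqrt\gamma$. Cauchy–Schwarz now yields
$$\Lambda_n(\omega^2)\le\gamma^{1/4}\Big[\Lambda_n\{(\omega a^kg^k)^2\}^{1/2}+\Lambda_n\{(\omega a^ig^i)^2\}^{1/2}\Big]\to0 .$$
Thus $\omega=0$ almost surely, which proves (iii).

Define $X\in\mathbb R^{N+1}$ as the common value of $\zeta^i/g^i$ over those $i$ with $a^i=1$. Put $X=0$ if there is no such $i$. By (i)–(iii), for almost every $A$, all of $A^1,\dots,A^N$ are compatible with the conditional law of $X$.

Apply Definition 2.1 to this market of $N+1$ assets, with $c=1$. It provides a probability vector $x$ such that
$$x^{\mathsf T}A^ix\le\rho(\varepsilon)A^i_{ii}\quad\text{for all }i .$$
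Put $Y_{ij}=A^i_{00}-A^i_{0j}$. The tangent bound for the convex function $x^{\mathsf T}A^ix$ at asset $0$ reads
$$x^{\mathsf T}A^ix\ge A^i_{00}-2\sum_{j\ge1}x_jY_{ij}.$$
Averaging over $i$, we obtain, almost surely,
$$\frac1N\sum_iA^i_{00}\le\frac{\rho(\varepsilon)}N\sum_iA^i_{ii}+\frac2N\max_{1\le j\le N}\Big(\sum_iY_{ij}\Big)_+ .\tag{A.8}$$

**Step 4: the last term is small.** Optimality of $u^0$ gives $(u^0)^{\mathsf T}M(u^0-v_l)\le0$ at every vertex $v_l$. Hence
$$\bar Y_j:=(u^0)^{\mathsf T}M(u^0-u^j)/r\preccurlyeq0 .$$
For $i\ne j$, the polynomial $Y_{ij}$ involves only copies $i$ and $j$. Applying $\widetilde{\mathbb E}$ to copy $i$ turns it into $\bar Y_j$.

Fix $\alpha>0$, and put $c_1=\cosh(2L\alpha)$ and $c_2=\sinh(2L\alpha)/(2L)$. By (A.6), $c_1+c_2Y_{ij}\succcurlyeq0$. Let $\Pi$ be a product of the factors $c_1+c_2Y_{kj}$ over some indices $k\notin\{i,j\}$. Then $\Pi\succcurlyeq0$, and $\Pi$ does not involve copy $i$. For large $n$,
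$$\widetilde{\mathbb E}^{\otimes N}[\Pi\,(c_1+c_2Y_{ij})]=\widetilde{\mathbb E}^{\otimes N}[\Pi\,(c_1+c_2\bar Y_j)]\le c_1\widetilde{\mathbb E}^{\otimes N}[\Pi].$$
Remove the factors one at a time and pass to the limit. Since $e^{\alpha y}\le c_1+c_2y$ for $|y|\le2L$,
$$\mathbb E\exp\Big(\alpha\sum_{i\ne j}Y_{ij}\Big)\le c_1^{N-1}\le\exp(2NL^2\alpha^2).$$
The usual maximal inequality gives
$$\mathbb E\max_j\Big(\sum_{i\ne j}Y_{ij}\Big)_+\le2L\sqrt{2N\log(N+1)} .$$
As $Y_{jj}\le2L$, the last term of (A.8) has mean at most $\Delta_N$.

Taking expectations in (A.8), we conclude that along the subsequence
$$\lim_n\frac{(u^0)^{\mathsf T}Mu^0-\rho(\varepsilon)\widetilde{\mathbb E}[u^{\mathsf T}Su]}r\le\Delta_N<\eta_0 .$$
Every instance violates (4.2), so this is a contradiction. ∎

### A.4 Proof of Theorem 4.6

**(a)** Take $d$, $c$ and $Q$ for which $\rho'$ fails in Definition 2.1. Consider the open sets
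$$\{w:R(w;\Sigma)>\rho'R^*(\Sigma)+\delta\},$$
indexed by $\delta>0$ and by nonzero compatible $\Sigma$. They cover $W_c$. Choose a finite subcover, with matrices $\Sigma_1,\dots,\Sigma_N$. Under independent sampling from $Q$, any estimator falls in one of these sets with probability at least $1/N$.

For the corresponding $\Sigma_i$, draw the pairs $(X_t,G_t)$ independently from the coupling in Definition 2.1. If more than $\varepsilon T+T^{2/3}$ days are exceptional, report the $G_t$ instead. The resulting data satisfy Condition 1. By Hoeffding's inequality, their law is within $\exp(-2T^{1/3})$ of $Q^{\otimes T}$ in total variation. Decreasing $\delta$ if necessary proves (a).

**(b), lower bound.** Let $(Y,Z)$ be standard bivariate normal with correlation $\pm\sin(\pi\varepsilon)$. The sign of $YZ$ decides which density is larger. The two laws are therefore at total variation distance $(2/\pi)\arcsin\sin(\pi\varepsilon)=2\varepsilon$, and each is within $\varepsilon$ of their average.

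Take the assets $Y+Z$ and $Y-Z$. The portfolio return $Y+xZ$ has risk $1+x^2\pm2x\sin(\pi\varepsilon)$. This is at least one for one of the two signs, while both oracle risks equal $\cos^2(\pi\varepsilon)$.

**(b), upper bounds.** Suppose $G\sim N(0,\Sigma)$ and $G'\sim N(0,\Sigma')$ are nonzero multiples of each other with probability at least $1-2\alpha>0$. Then $\Sigma$ and $\Sigma'$ have the same kernel, which we factor out. The case $\Sigma=0$ is trivial. Otherwise, let $t^2$ be the ratio of their extreme generalized eigenvalues.

If $t>1$, take the quotient of the two corresponding coordinates. It is Cauchy with scale $1$ under one law and scale $t$ under the other. Comparing the probabilities of $[-\sqrt t,\sqrt t]$ gives $(4/\pi)\arctan\sqrt t-1\le2\alpha$, that is,
$$t\le t_\alpha:=\frac{1+\sin\pi\alpha}{1-\sin\pi\alpha}.$$
Gluing couplings along $X$ shows that any two matrices compatible with $Q$ have $t\le t_\varepsilon$.

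Let $w'$ be optimal for one compatible $\Sigma'$, and let $w^*$ be optimal for another compatible $\Sigma$. Use coordinates in which $\Sigma=I$. Optimality gives $(\Sigma'w')^{\mathsf T}w^*\ge(\Sigma'w')^{\mathsf T}w'$. By the Kantorovich inequality, the cosine of the angle between $w'$ and $\Sigma'w'$ is at least $2/(t+1/t)$. Hence
$$\|w'\|_2\le\tfrac12(t_\varepsilon+1/t_\varepsilon)\|w^*\|_2=\{1+2\tan^2(\pi\varepsilon)\}\|w^*\|_2 .$$
This proves the first upper bound, and also the second when $\varepsilon\le1/4$.

Now let $\varepsilon>1/4$. Among three events of probability above $1/2$, two intersect with probability at least $1/6$. So among any three compatible matrices, two have $t\le t_{5/12}$. Consequently there are compatible $\Sigma_1,\Sigma_2$ such that every compatible matrix has $t\le t_{5/12}$ with one of them.

The geometric mean of $\Sigma_1$ and $\Sigma_2$ has eigenvalue ratio at most $t_\varepsilon$ with each of the two. Its optimal portfolio therefore has risk ratio at most
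$$t_{5/12}^2\,t_\varepsilon\le8\,t_{5/12}^2\tan^2(\pi\varepsilon)$$
under every compatible matrix. ∎

### A.5 Proof of Theorem 4.7

We adapt the hidden direction construction of [29], in the regression form of [30].

**A contaminated pair.** Let $Y,Z$ be independent standard normal variables, with density $\varphi$. Independently, let $J$ equal $0$ with probability $1-\varepsilon/2$, and $\pm\sqrt{2/\varepsilon}$ with equal probabilities otherwise. For $a,b\in(0,1/2]$, let $k(z\mid y)$ be the conditional density, given $Y=y$, of
$$\sqrt{1-b^2}\,J+bZ+aY\mathbf 1\{J=0\}.$$
For $j=1,2,3$, its $j$th moment equals $\mathbb EZ^j+e_j(y)$, where $|e_j(y)|\le Ca(1+|y|^3)$.

Choose bounded functions $\ell_1,\ell_2,\ell_3$ supported on $[-1,1]$ with $\int z^i\ell_j(z)\,dz=\mathbf 1\{i=j\}$ for $0\le i\le3$. Put $\psi(y)=C'a(1+|y|^3)$, with $C'$ so large that $|\sum_je_j(y)\ell_j(z)|\le\psi(y)\varphi(z)$. Then
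$$f(y,z)=\frac{\varphi(y)}{1+\mathbb E\psi(Y)}\Big\{k(z\mid y)-\sum_je_j(y)\ell_j(z)+\psi(y)\varphi(z)\Big\}$$
is a probability density. Under it, $z$ has the first three moments of $N(0,1)$ conditionally on every $y$.

Fix $a$ so small that $(1-\varepsilon/2)/(1+\mathbb E\psi(Y))\ge1-\varepsilon$, and put $b^2=a^2/(8K_1)$. Then $f$ dominates $1-\varepsilon$ times the Gaussian density of $(Y,aY+bZ)$. Let $\chi$ be the chi-square divergence of $f$ from $f_Y\otimes\varphi$, where $f_Y$ is its first marginal. It is finite, because $\int k(z\mid y)^2/\varphi(z)\,dz$ is at most a constant times $e^{a^2y^2}$.

**Hidden directions.** For a unit vector $v\in\mathbb R^{d-1}$, let $Q_v$ be the law of $(Y,x)$ under which $(Y,v^{\mathsf T}x)$ has density $f$. The part of $x$ orthogonal to $v$ is independent and standard Gaussian. Put $Q_0=f_Y\otimes N(0,I)$ and $L_v=dQ_v/dQ_0$. The Hermite expansion of $L_v-1$ in $v^{\mathsf T}x$ starts at degree four, so
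$$|\operatorname{Cov}_0(L_v,L_{v'})|\le\chi\,|v^{\mathsf T}v'|^4 .$$

Take a prime $n\in[T^{1/4+\delta/2},2T^{1/4+\delta/2}]$ and $l=\lceil T^{\delta/4}\rceil$. Identify $n^2$ of the coordinates with $\mathbb F_n^2$. Let $v$ range over the normalized indicators of graphs of polynomials of degree at most $l$. There are $n^{l+1}$ such vectors, and distinct ones have inner product at most $l/n$. For large $T$, their covariances above are at most $1/(4T)$ in absolute value.

**The market.** Put $\omega=a/\sqrt n$. Take the assets $\omega Y-x_j$ for $j<d$, and $\omega Y$. Their clean variances are at most $2$ for large $T$. A portfolio whose first $d-1$ weights form $u$ has clean risk
$$(\omega-a\,u^{\mathsf T}v)^2+b^2(u^{\mathsf T}v)^2+\|u-(u^{\mathsf T}v)v\|_2^2 .$$
The long-only choice $u=v/\sqrt n$ has risk $b^2/n$. Thus $K_1R^*+T^{-1/4-\delta}\le\omega^2/4$ for large $T$.

A risk of at most $\omega^2/4$ forces the angle between $u$ and $v$ to be at most $\arctan a<\pi/6$. A given portfolio therefore succeeds for at most one $v$.

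**The queries.** Let the oracle answer $p_0=\mathbb E_{Q_0}h$ whenever this is valid. Suppose it is invalid under $Q_v$, and write $p_v=\mathbb E_{Q_v}h$ and $\Delta_v=|p_v-p_0|$. Then
$$\operatorname{Var}_0h\le p_0(1-p_0)\le p_v(1-p_v)+\Delta_v<2T\Delta_v^2 .$$
If this happens for $N\ge1$ vectors, Cauchy–Schwarz gives
$$\frac{N^2\operatorname{Var}_0h}{2T}<\Big(\sum_v\Delta_v\Big)^2\le\operatorname{Var}_0h\,\Big(N\chi+\frac{N^2}{4T}\Big).$$
Hence $N<4\chi T$.

Fix the random seed of the algorithm and follow the run in which every answer is $p_0$. This run is valid for all but at most $4\chi T\,2^l$ vectors, and its output succeeds for at most one. These vectors form a vanishing fraction of all $n^{l+1}$. Averaging over $v$ and the seed completes the proof. ∎
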